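# Nonlinear Bottlenecks Can Accelerate Infinitely Wide Networks Beyond the Linear Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite bottleneck speeds up the training of an infinitely wide network, an effect that has been explained through linear models. We determine the speed-up for nonlinear networks whose layers are trained together by gradient flow. Consider a task on which kernel training has loss of order $t^{-\beta}$ with $\beta<1$. We reduce the dynamics to an ODE that does not involve the data, and prove that the loss is of order $t^{-(\kappa+1)\beta/(1+\kappa\beta)}$, where $\kappa$ is the growth exponent of this ODE. For $k$ scalar bottlenecks with Gaussian decoders and small labels, $\kappa=k$, as in a linear network. For wider bottlenecks the linear prediction can fail. A symmetrically initialized residual network with $k$ softplus blocks has $\kappa=k(k+5)/4$ at every sufficiently large finite bottleneck width. One such bottleneck gives the exponent $5\beta/(2+3\beta)$, against $2\beta/(1+\beta)$ for its linear counterpart. All rates have matching upper and lower bounds at all times.

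## 1 Introduction

Infinitely wide networks in the neural tangent kernel (NTK) parametrization train like kernel methods (Jacot et al., 2018). Their loss often decays as a power $t^{-\beta}$ of the training time, and the task is called *hard* when $\beta<1$. For example, classification of $m$-dimensional data with a ReLU network has $\beta=1/(m+1)$ (Velikanov & Yarotsky, 2021).

Littwin et al. (2021) kept one layer of such a network finite and derived the limiting dynamics. In their experiments the bottleneck made training much faster, and narrower bottlenecks helped more. They explained this for linear activations, where the model reduces to a finite linear network of the kind studied by Arora et al. (2018). Two questions remained: how large is the acceleration in a nonlinear network, and does the linear model predict it?

Later work developed the linear side. Zhu et al. (2022) showed that wide linear networks with bottlenecks become multilinear in their weights. Bordelon et al. (2025) derived the exponent $2\beta/(1+\beta)$ for hard tasks by approximating the mean field equations of a two-layer linear model, and found that it describes many experiments with nonlinear networks. Deep linear networks were studied by Bordelon & Pehlevan (2025) and by Watanabe et al. (2026). The latter show that depth improves the exponent, using a change of clock that we also use. We claim no novelty for the linear case.

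In this work we show that the exponent of a nonlinear network is set by how fast the layers after the bottleneck can increase their slope. This is a question about an ODE that contains neither the data nor the encoder. We solve it for two families.

| Network | $\kappa$ | Loss exponent at $k=1$ |
|---|---|---|
| No bottleneck | $0$ | $\beta$ |
| $k$ linear blocks | $k$ | $2\beta/(1+\beta)$ |
| $k$ nonlinear blocks, scalar bottlenecks (Theorem 2) | $k$ | $2\beta/(1+\beta)$ |
| $k$ softplus blocks, wide bottlenecks (Theorem 3) | $k(k+5)/4$ | $5\beta/(2+3\beta)$ |

The linear analogy is therefore exact for the first family and underestimates the second, where $k$ nonlinear blocks accelerate as much as about $k^2/4$ linear ones. We know of no earlier proof that nonlinear blocks can beat the exponent of their linear counterparts on general hard tasks.

Our results concern gradient flow on the population loss, with the infinite width limit taken first and an encoder that starts at a constant function. Theorem 2 needs small labels. Theorem 3 allows labels of any size, but uses a reflection symmetry.

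## 2 Networks With Bottlenecks on Hard Tasks

A block $x\mapsto n^{-1/2}v\,\phi(ux/\sqrt d)$ with standard Gaussian weights has limiting NTK $K(x/\sqrt d,\tilde x/\sqrt d)\,I$ as $n\to\infty$, where

$$K(z,\tilde z)=\mathbb E_{\omega\sim\mathcal N(0,I)}\big[\phi(\omega\cdot z)\phi(\omega\cdot\tilde z)+(z\cdot\tilde z)\,\phi'(\omega\cdot z)\phi'(\omega\cdot\tilde z)\big].\tag{1}$$

In the limit, each block equals its initial function plus an element of the reproducing kernel Hilbert space (RKHS) of its NTK. Training is gradient flow on these elements. For an encoder followed by one block, this is the system of Littwin et al. (2021), with an integral in place of the sum over samples. For more blocks we take it as the definition of the model. A block can be started at zero, with the same kernel, by subtracting its initial output (Chizat et al., 2019).

**Setup.** Inputs $\xi$ have law $\mu$. The encoder has a bounded kernel $\Theta$, whose integral operator $T$ on $L^2(\mu)$ is injective. Its RKHS $\mathcal H$ has norm $\|v\|_{\mathcal H}=\|T^{-1/2}v\|$. We first study

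$$\mathcal F(\xi)=\Phi(g(\xi);w),\qquad g\in\mathcal H .$$

The *head* $\Phi$ contains everything after the scalar encoder $g$. Its parameter $w$ lies in a Hilbert space and measures displacement from initialization. We assume that $\Phi$ is smooth, that its derivatives are bounded on bounded sets, and that $\Phi(0;w)=0$. The wide bottlenecks of Section 4 will reduce to this form.

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and also use $\|\cdot\|$ on the parameter space. For a real number $s$, let $\langle s\rangle=1+|s|$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants never depend on time, on the label scale $\sigma$, or on the bottleneck width $d$.

### 2.1 Preliminaries

Kernel training on a target $y$ leaves the residual $e^{-sT}y$ at time $s$. We call a bounded target $y$ **$\beta$-hard**, for $0<\beta<1$, if

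$$\|e^{-sT}y\|^2\asymp\langle s\rangle^{-\beta}\qquad(s\ge0).$$

To measure nonlinear terms, we use the norm

$$\|v\|_X=\|v\|_\infty+\sup_{s\ge0}\,\langle s\rangle^{\beta/2}\|e^{-sT}v\| .$$

**Assumption 1.**

(a) $\|Te^{-sT}v\|_\infty\lesssim\langle s\rangle^{-1}\|v\|_\infty$.

(b) $\|v\tilde v\|_X\lesssim\|v\|_X\|\tilde v\|_X$. Moreover, for some integer $q$, we have $\|\psi(v)\|_X\lesssim\|\psi\|_{C^q[-1,1]}\|v\|_X$ whenever $\psi$ is smooth, $\psi(0)=0$ and $\|v\|_X\le1$.

This assumption concerns only the frozen kernel. It holds for standard encoders.

**Lemma 1 (ReLU encoders).** *Let $\mu$ have a smooth positive density on a closed smooth $m$-dimensional submanifold of Euclidean space. Let $\Theta$ be the NTK of a ReLU network with one hidden layer and hidden biases. Then Assumption 1 holds for every $\beta\in(0,1)$. If $p$ is smooth and has a nonempty zero set on which $\nabla p\ne0$, then $\operatorname{sign}(p)$ is $\frac1{m+1}$-hard.*

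**Training.** The loss is $\mathcal L=\frac12\|\chi\|^2$, where $\chi=\mathcal F-\sigma y$. With $J=\partial_x\Phi(g;w)$, gradient flow reads

$$\dot g=-T(J\chi),\qquad \dot w=-\int\chi\,\nabla_w\Phi(g;w)\,d\mu,\qquad g_0=0,\quad w_0=0.\tag{2}$$

The solution is unique. It exists for all time, because the distance travelled by time $t$ is at most $\sqrt{t\mathcal L_0}$. Small $\sigma$ corresponds to the lazy scaling of Chizat et al. (2019).

## 3 Dynamics of the Gain

Define the **gain** of the head by $A(w)=\partial_x\Phi(0;w)$. We assume $A(0)\neq0$, and by changing the sign of $g$ we take $A(0)>0$.

Suppose for a moment that $\Phi(x;w)=A(w)x$, and put $E=\frac12\|g\|_{\mathcal H}^2$. Then (2) gives $\dot w=\dot E\,\nabla\log A(w)$. So $w=W(E)$, where $W$ solves the **gain ascent** equation

$$\frac{dW}{dE}=V(W),\qquad V=\nabla\log A,\qquad W(0)=0 .\tag{3}$$

For linear networks, this is the balance between layers used by Arora et al. (2018). We will show that (3) also governs nonlinear heads for all time, although their weights diverge.

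For $M,R\ge1$, let

$$\mathcal R_M(R)=\{w:\ \|w\|\le MR,\ \ A(w)\ge R^\kappa/M\}.$$

**Definition 1.** The head has **order $\kappa\ge1$** if the following hold.

**(H1)** For each $M$ there are constants $c_M>0$ and $C_{M,l}$ such that
$$\|\partial_x^l\nabla_w^i\Phi(x;w)\|\le C_{M,l}\,R^{1-i+(\kappa-1)l}$$
for all $l\ge1$, $0\le i\le2$, $R\ge1$, $w\in\mathcal R_M(R)$ and $|x|\le c_MR^{1-\kappa}$.

**(H2)** There are $M$ and $\epsilon>0$ with the following property. If $W:[0,E_1]\to\{A>0\}$ is Lipschitz, $W(0)=0$, and $\|dW/dE-V(W)\|\le\epsilon/\sqrt{1+E}$ almost everywhere, then $W(E)\in\mathcal R_M(\sqrt{1+E})$ throughout.

Condition (H1) bounds the curvature of the head. Condition (H2) says that gain ascent, even with small errors, produces gain of order $E^{\kappa/2}$.

**Theorem 1 (Acceleration law).** *Suppose that Assumption 1 holds, $y$ is $\beta$-hard, and the head has order $\kappa$. There is $\sigma_0>0$ such that for all $0<\sigma\le\sigma_0$ and $t\ge0$,*

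$$\mathcal L_t\asymp\sigma^2\Big(1+t+(\sigma^{2\kappa}t^{\kappa+1})^{\frac1{1+\kappa\beta}}\Big)^{-\beta},\qquad A(w_t)\asymp1+(\sigma^2t^{1-\beta})^{\frac{\kappa}{2+2\kappa\beta}} .\tag{4}$$

The loss follows the kernel rate until $t\asymp\sigma^{-2/(1-\beta)}$. Afterwards its exponent is $(\kappa+1)\beta/(1+\kappa\beta)$. Lazy scaling thus delays the acceleration but cannot remove it.

## 4 Implicit Acceleration by Bottlenecks in Nonlinear Networks

We begin with scalar bottlenecks, $\mathcal F=f_k\circ\dots\circ f_1\circ g$, where each $f_j:\mathbb R\to\mathbb R$ is an infinitely wide block with kernel $K_j$.

**Theorem 2 (Scalar bottlenecks).** *Suppose each $K_j$ is smooth, with $K_j(0,\cdot)=0$ and $\partial_1\partial_2K_j(0,0)>0$. Suppose each initial function $f_j$ is smooth, with $f_j(0)=0\ne f_j'(0)$. Then the head has order $k$. Hence, under Assumption 1, (4) holds with $\kappa=k$ for every $\beta$-hard target and all sufficiently small $\sigma$.*

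Take the blocks of (1) with $\phi$ equal to tanh, GELU or SiLU. Their Gaussian initial functions are smooth, vanish at $0$, and have $f_j'(0)\sim\mathcal N(0,\phi'(0)^2)$. Theorem 2 therefore applies almost surely, with $\sigma_0$ and the constants depending on the draw.

A wider bottleneck has coordinates that are not needed to carry the signal, and a nonlinear network can use them to raise its gain. To exhibit this, assume that $\mu$ is symmetric, that $\Theta(-\xi,-\tilde\xi)=\Theta(\xi,\tilde\xi)$, and that $y$ is odd. Lemma 1 provides examples on the sphere. Consider the residual network of bottleneck width $d\ge2$,

$$x_1=\mathbf b+\tfrac12\big(\tilde g(\xi)-\tilde g(-\xi)\big),\qquad x_{j+1}=x_j+f_j(x_j),\qquad\mathcal F=e\cdot x_{k+1}.\tag{5}$$

Here $\tilde g$ has kernel $\Theta I_d$, the $f_j:\mathbb R^d\to\mathbb R^d$ are blocks as in (1), and $e$ is a fixed unit vector. Initially $\tilde g=0$ and $f_j=0$. The initial bias satisfies $\mathbf b\perp e$ and $|\mathbf b|=\rho_0\sqrt d$, for a fixed $\rho_0>0$. We train $\mathbf b$, $\tilde g$ and all $f_j$ with the same learning rate on $\frac12\|\mathcal F-y\|^2$.

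**Theorem 3 (Beyond the linear law).** *Let Assumption 1 hold, let $y$ be odd and $\beta$-hard, and let $\phi(x)=\log(1+e^x)$. There is $d_*$ such that for all $d\ge d_*$ and $t\ge0$, the loss of (5) satisfies*

$$\mathcal L_t\asymp\Big(1+t+\big(t^{\kappa+1}/d^{\kappa}\big)^{\frac1{1+\kappa\beta}}\Big)^{-\beta},\qquad\kappa=\frac{k(k+5)}4 .$$

*For $\phi(x)=x$, the same formula holds with $\kappa=k$.*

Letting $d\to\infty$ at fixed $t$ recovers the kernel rate. At finite $d$ the acceleration starts at $t\asymp d^{1/(1-\beta)}$, so narrower bottlenecks accelerate sooner, in agreement with the experiments of Littwin et al. (2021).

The extra speed has a simple source. Far from the origin, softplus resembles ReLU, whose tangent kernel has a cusp. At distance $\rho$, a block of norm $R$ can therefore produce a transverse slope of order $R\sqrt\rho$, rather than $R$. Training moves the $j$th bottleneck to distance $R^j$, so the $j$th block contributes gain $R^{1+j/2}$. These exponents sum to $k(k+5)/4$.

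For odd classification targets in dimension $m$ and $k=1$, the exponents are $1/(m+1)$ without a bottleneck, $2/(m+2)$ with a linear block, and $5/(2m+5)$ with a softplus block.

## 5 Conclusion

In the networks studied here, a bottleneck changes the exponent of the loss on hard tasks, and the new exponent can be computed from an ODE that does not involve the data. It equals the linear prediction for scalar bottlenecks and can exceed it for wider ones.

We have not shown that Theorem 3 survives when its symmetry is broken, and we have not treated randomly initialized encoder functions. The speed-up also comes with a diverging Jacobian. Gradient descent with a fixed step size can be expected to follow it only while that step size remains stable. We make no claim about iteration counts beyond that point, or about sample complexity.

## A Proof of Lemma 1

We use four standard facts on closed manifolds.

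1. Real powers of a positive, invertible, elliptic classical pseudodifferential operator are elliptic classical operators of the corresponding order (Seeley, 1967).
2. If $P$ is such an operator of order one, then $b\mapsto b(P)$ maps the symbol class $S^\nu_{1,0}(\mathbb R)$ continuously into operators of order $\nu$ (Taylor, 1981, Chapter XII).
3. Operators of order $\nu$ map $L^\infty$ boundedly into the Zygmund space $C_*^{-\nu}$ (Taylor, 1996, Chapter 13).
4. For $\alpha>0$, the space $L^\infty\cap B^\alpha_{2,\infty}$ is an algebra. For smooth $\psi$ with $\psi(0)=0$, we have $\|\psi(v)\|_{B^\alpha_{2,\infty}}\le C_\psi\|v\|_{B^\alpha_{2,\infty}}$ when $\|v\|_\infty\le1$ (Bahouri et al., 2011, Section 2.8, applied in charts).

Let $\bar\xi=(\xi,1)$, and let $\vartheta<\pi$ be the angle between $\bar\xi$ and $\bar\xi'$. Up to a positive constant,

$$\Theta(\xi,\xi')=|\bar\xi||\bar\xi'|\big(\sin\vartheta+2(\pi-\vartheta)\cos\vartheta\big).$$

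The function $\vartheta^2$ is smooth and vanishes only on the diagonal, where its transverse Hessian is nondegenerate. Thus $\Theta=\Theta_1-\Theta_2\vartheta$, with $\Theta_1,\Theta_2$ smooth and $\Theta_2>0$ on the diagonal. Away from the origin, the Fourier transform of $-|x|$ on $\mathbb R^m$ is a positive multiple of $|\zeta|^{-m-1}$. So $T$ is classical and elliptic of order $-(m+1)$. It is injective because ReLU neurons span a dense subspace of $L^2(\mu)$. By Fact 1, $P=T^{-1/(m+1)}$ has order one.

**Part (a).** For $s\le1$, use that $T$ is bounded on $L^\infty$. For $s\ge1$, put $\Lambda=s^{1/(m+1)}$. Then $sTe^{-sT}=B(P/\Lambda)$, where $B(\zeta)=\zeta^{-m-1}\exp(-\zeta^{-m-1})$. For each $l$ we have $|(\zeta\partial_\zeta)^lB|\lesssim\min(\zeta,1/\zeta)$. Facts 2 and 3 give

$$\|B(P/\Lambda)v\|_{C_*^{\pm1}}\lesssim\Lambda^{\pm1}\|v\|_\infty .$$

Now apply the interpolation inequality $\|h\|_\infty^2\lesssim\|h\|_{C_*^1}\|h\|_{C_*^{-1}}$.

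**Part (b).** Put $\alpha=(m+1)\beta/2$. A dyadic decomposition of the spectrum shows that the second term of $\|v\|_X$ is comparable to $\|v\|+\sup_{\Lambda\ge1}\Lambda^\alpha\|1_{P>\Lambda}v\|$. This is the norm of $B^\alpha_{2,\infty}$, so Fact 4 applies. The map $\psi\mapsto\psi(v)$ is linear, and the uniform boundedness principle bounds the best constant $C_\psi$ by a multiple of some $C^q$ norm.

**Hardness.** The squared $L^2$ modulus of continuity of $y=\operatorname{sign}(p)$ at scale $1/\Lambda$ is of order $1/\Lambda$. Equivalently, $\|\min(1,P/\Lambda)y\|^2\asymp1/\Lambda$. This gives $\|1_{P>\Lambda}y\|^2\lesssim1/\Lambda$. Frequencies below $c\Lambda$ then contribute $O(c/\Lambda)$ to the previous expression, and choosing $c$ small gives the matching lower bound on the tail. Hence $\|e^{-sT}y\|^2\asymp\langle s\rangle^{-1/(m+1)}$. ∎

## B Proof of Theorem 1

The spectral theorem, boundedness of $\Theta$ and Assumption 1(a) give

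$$\|T^{1/2}e^{-sT}v\|\lesssim\langle s\rangle^{-\frac{1+\beta}2}\|v\|_X,\qquad\|Te^{-sT}v\|_X\lesssim\langle s\rangle^{-1}\|v\|_X,\qquad\|v\|_X\lesssim\|v\|_{\mathcal H}.\tag{6}$$

We also record three consequences of (H1), valid for every $M$ with constants depending on $M$.

- On $\mathcal R_M(R)$ we have $A\asymp R^\kappa$, $\|V\|\lesssim R^{-1}$ and $\|DV\|\lesssim R^{-2}$.
- For small $c$, the $cR$-neighborhood of $\mathcal R_M(R)$ lies in $\mathcal R_{3M/2}(R)$. This follows by integrating $\nabla\log A$ along a segment up to its first exit.
- $V$ is $O(R^{-2})$-Lipschitz on $\mathcal R_M(R)$. For nearby points use $DV$, and for distant points use the bound on $V$.

Now fix $M$ from (H2). Use the clock $\tau=\int_0^tA^2$, and write a prime for $d/d\tau$. Set

$$G=\|g\|_{\mathcal H},\qquad E=G^2/2,\qquad R=\sqrt{1+E},$$

$$S(\tau)=\big(\sigma\langle\tau\rangle^{\frac{1-\beta}2}\big)^{\frac1{\kappa+1}},\qquad D(\tau)=(S/\sigma)^{1/3},\qquad\delta=1/D(0).$$

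As $\sigma\to0$, we have $\delta\to0$ and $\sup_\tau\log(2+\tau)/D(\tau)\to0$.

Work on any compact interval starting at $0$ on which

$$w\in\mathcal R_{2M}(R),\qquad A\|g\|_X\le\sigma D,\qquad R^{\kappa-1}\|g\|_X\le D^{-2}.\tag{7}$$

These conditions hold strictly at time zero, and all quantities involved are continuous. We show that for small $\sigma$ they hold strictly on the whole interval. They then hold for all time.

**Step 1: expansion of the head.** Write $O_X(a)$ for a function whose $X$ norm is $O(a)$. Put $\Lambda=R^{\kappa-1}/c_{2M}$. By (H1), the function $\psi(x)=\partial_x\Phi(x/\Lambda;w)/A-1$ is bounded in $C^q[-1,1]$, and so is $x\mapsto\int_0^1\psi(sx)\,ds$. Both vanish at $0$. Applying Assumption 1(b) to $\Lambda g$ gives

$$J=A\big(1+O_X(D^{-2})\big),\qquad\mathcal F=Ag\big(1+O_X(D^{-2})\big).$$

A Neumann series gives $A/J=1+O_X(D^{-2})$. In the same way, uniformly over unit vectors $v$,

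$$v\cdot\nabla_w\Phi(g;w)=g\,\big(v\cdot\nabla A+R^{\kappa-1}O_X(D^{-2})\big).\tag{8}$$

Let $r=J\chi/A$. By (7),

$$r=Ag-\sigma\tilde y,\qquad\|\tilde y-y\|_X\lesssim\delta,\qquad\|r\|^2\asymp\mathcal L,$$

where $\tilde y$ depends on time. Equation (2) and the energy inequality $-\dot{\mathcal L}\ge\|\dot g\|_{\mathcal H}^2$ become

$$g'=-Tr/A,\qquad E'=-\langle r,g\rangle/A,\qquad-\mathcal L'\ge\|T^{1/2}r\|^2 .\tag{9}$$

In particular, for $\tau_0\le\tau$,

$$g(\tau)=e^{-(\tau-\tau_0)T}g(\tau_0)+\sigma\int_{\tau_0}^\tau Te^{-(\tau-s)T}\,\frac{\tilde y(s)}{A(s)}\,ds.\tag{10}$$

**Step 2: the size of the encoder.** Suppose $G(\tau)>0$, and let $\tau_0$ be the last earlier time at which $G=G(\tau)/2$. On $[\tau_0,\tau]$ we have $A\gtrsim G(\tau)^\kappa$. By (6) and (10),

$$G(\tau)\le\tfrac12G(\tau)+CS^{\kappa+1}/G(\tau)^\kappa .$$

Hence $G\lesssim S$, and $A(s)\lesssim(1+S(\tau))^\kappa$ for all $s\le\tau$.

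For the lower bound, note that $H(s)=\langle y,e^{-sT}y\rangle$ is convex and of order $\langle s\rangle^{-\beta}$. Comparing $H(s)$ with $H(N\langle s\rangle)$ for a large constant $N$ gives $\langle y,Te^{-sT}y\rangle\gtrsim\langle s\rangle^{-1-\beta}$. By (6), replacing one copy of $y$ by $\tilde y$ changes this quantity by $O(\delta\langle s\rangle^{-1-\beta})$.

Pair (10), with $\tau_0=0$, against $e^{-\tau T}y$. For $\tau\ge1$ we obtain

$$G\,\langle\tau\rangle^{-\frac{1+\beta}2}\gtrsim\langle g,e^{-\tau T}y\rangle\gtrsim\sigma\langle\tau\rangle^{-\beta}(1+S)^{-\kappa}.$$

If $S\ge1$, then $\tau\ge1$ for small $\sigma$, and this gives $G\gtrsim S$. Therefore

$$R\asymp1+S,\qquad A\asymp(1+S)^\kappa .\tag{11}$$

It follows that $A(\tau)/A(s)\lesssim(\langle\tau\rangle/\langle s\rangle)^\theta$ for $s\le\tau$, where $\theta=\frac{\kappa(1-\beta)}{2\kappa+2}<\frac12$. Inserting this in (10) and using (6),

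$$A\|g\|_X\lesssim\sigma\log(2+\tau),\qquad AG\lesssim\sigma\langle\tau\rangle^{\frac{1-\beta}2}.\tag{12}$$

Consequently $R^{\kappa-1}\|g\|_X\lesssim D^{-3}\log(2+\tau)$. The last two conditions in (7) thus hold strictly.

**Step 3: the loss.** Put

$$Q=\langle\tau\rangle^{-\beta/2}\sqrt{\mathcal L}+\langle\tau\rangle^{\frac{1-\beta}2}\sqrt{-\mathcal L'} .$$

Split any $v\in X$ as $e^{-\tau T}v+\int_0^\tau Te^{-sT}v\,ds$. Estimate the first part in $L^2$ and the second in $\mathcal H$. By (6) and (9),

$$|\langle r,v\rangle|\lesssim Q\|v\|_X .\tag{13}$$

By (9) and (12), we also have $|\langle r,Ag\rangle|\lesssim\sigma Q$. Hence $\mathcal L\asymp\langle r,Ag-\sigma\tilde y\rangle\lesssim\sigma Q$.

Let $N>\|y\|^2$, and suppose that $\mathcal L$ reaches $N\sigma^2\langle\tau\rangle^{-\beta}$. At the first such time, $-\mathcal L'\le\beta N\sigma^2\langle\tau\rangle^{-1-\beta}$. The bound $\mathcal L\lesssim\sigma Q$ then gives $N\lesssim\sqrt N$, which fails for large $N$. So $\mathcal L\lesssim\sigma^2\langle\tau\rangle^{-\beta}$.

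Conversely, for $s\ge1$,

$$\|r\|\ge\|e^{-sT}r\|\ge c\,\sigma s^{-\beta/2}-AG\,s^{-1/2}.$$

Take $s$ to be a large constant multiple of $\langle\tau\rangle$, and use (12) and $\beta<1$. Together the two bounds give

$$\mathcal L\asymp\sigma^2\langle\tau\rangle^{-\beta}.\tag{14}$$

**Step 4: the equation for the head.** Substitute $\chi=rA/J$ and (8) into (2). Using (7), (9) and (13),

$$w'=E'\,V(w)+\mathrm{err},\qquad\|\mathrm{err}\|\lesssim\frac{\delta\,\sigma Q}{A^2R},\qquad|E'|\lesssim\frac{\sigma Q}{A^2}.$$

On an interval where $\langle\tau\rangle$ varies by at most a factor of two, (14) and Cauchy–Schwarz give $\int\sigma Q\lesssim\sigma^2\langle\tau\rangle^{1-\beta}=S^{2\kappa+2}$. Summing over dyadic intervals and using (11),

$$\int_0^\tau|E'|\lesssim S^2,\qquad\int_0^\tau\|\mathrm{err}\|\lesssim\delta S.\tag{15}$$

**Step 5: the head follows gain ascent.** The function $E$ need not be monotone. We use the fact that an ODE driven by one scalar signal depends only on the current value of that signal, as in Sussmann (1978).

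Let $I=[\tau_a,\tau_b]$ satisfy $R(\tau_b)\le2R_a$, where $R_a=R(\tau_a)$. By (11), $R\asymp R_a$ on $I$. So $w(I)\subset\mathcal R_{M'}(R_a)$ for a constant $M'$. By Kirszbraun's theorem, the restriction of $V$ to this set extends to an $O(R_a^{-2})$-Lipschitz field $\tilde V$ on the whole Hilbert space.

Let $Y$ solve $dY/dE=\tilde V(Y)$ on $\mathbb R$, with $Y(E(\tau_a))=w(\tau_a)$. Grönwall's inequality and (15) give

$$\|w(\tau)-Y(E(\tau))\|\lesssim\delta R_a\qquad(\tau\in I).\tag{16}$$

For each level $E$ that is attained, let $\tau_E$ be its first hitting time. Define

$$\hat W(E)=w(\tau_E),\qquad W(E)=\int_0^EV(\hat W(s))\,ds .$$

Applying (16) on $[\tau_{E(\tau)},\tau]$ gives $\|w(\tau)-\hat W(E(\tau))\|\lesssim\delta R$.

Next take $E_a\le E_b$ with $1+E_b\le4(1+E_a)$, and apply (16) on $[\tau_{E_a},\tau_{E_b}]$. It shows that $\hat W$ is within $O(\delta R_a)$ of $Y$ on $[E_a,E_b]$. Hence

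$$\Big\|\hat W(E_b)-\hat W(E_a)-\int_{E_a}^{E_b}V(\hat W)\Big\|\lesssim\delta R_a .$$

Summing over geometrically spaced levels yields $\|\hat W(E)-W(E)\|\lesssim\delta\sqrt{1+E}$.

Both curves therefore lie in $\mathcal R_{3M}(\sqrt{1+E})$, and $\|dW/dE-V(W)\|\lesssim\delta/\sqrt{1+E}$. For small $\sigma$, condition (H2) gives $W(E)\in\mathcal R_M(\sqrt{1+E})$. Since $\|w-W(E)\|\lesssim\delta R$, we obtain $w\in\mathcal R_{3M/2}(R)$. The first condition in (7) also holds strictly, so (7) holds for all time.

**Step 6: the clock.** Since $2\theta<1$,

$$t=\int_0^\tau A^{-2}\asymp\tau(1+S)^{-2\kappa}.$$

Inverting gives $\langle\tau\rangle\asymp1+t+(\sigma^{2\kappa}t^{\kappa+1})^{1/(1+\kappa\beta)}$. Substituting into (14) and (11) proves (4). ∎

## C Proof of Theorem 2

The parameter $w$ collects the displacements of the $f_j$. All of them vanish at $0$, so $\Phi(0;w)=0$ and $A=\prod_ja_j$, where $a_j=f_j'(0)$.

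**Condition (H1).** If $\|w\|\le MR$, the reproducing property gives $\|f_j\|_{C^l[-1,1]}\lesssim R$ for every $l$. Write $x_1=x$ and $x_{j+1}=f_j(x_j)$. Rescale by $\hat x_j=R^{k-j}x_j$ and $\hat w=w/R$. The map

$$(\hat x_j,\hat w)\mapsto\hat x_{j+1}=R^{k-j-1}f_j(R^{j-k}\hat x_j)$$

is affine in $\hat w$ and vanishes at $\hat x_j=0$. For $|\hat x_j|\le1$, its derivatives are bounded uniformly in $R$. The composition of these maps therefore has bounded derivatives for $|\hat x_1|\le c_M$. Since $\Phi=R\hat x_{k+1}$, this is (H1) with $\kappa=k$.

**Condition (H2).** Put $\gamma_j=\partial_1\partial_2K_j(0,0)$ and $R=\sqrt{1+E}$. The $j$th component of $V$ is $\partial_2K_j(\cdot,0)/a_j$, which has norm $\sqrt{\gamma_j}/|a_j|$. Along a curve as in (H2),

$$\Big|\frac{d}{dE}a_j^2-2\gamma_j\Big|\le2\epsilon\sqrt{\gamma_j}\,\frac{|a_j|}R .$$

For small $\epsilon$, the right side is at most $\gamma_j$ as long as $a_j^2\le(a_j(0)^2+4\gamma_j)R^2$. By continuity, $\gamma_jE\le a_j^2-a_j(0)^2\le3\gamma_jE$ throughout. Thus $A\asymp R^k$ and $\|dW/dE\|\lesssim1/R$, so $\|W\|\lesssim R$. ∎

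## D Proof of Theorem 3

### D.1 Reduction to a head

Divide all bottleneck vectors and the output by $\sqrt d$. The loss and squared parameter distances are both divided by $d$, so the time variable is unchanged. The blocks now have kernel $KI_d$, the initial bias has length $\rho_0$, and the target is $\sigma y$ with $\sigma=d^{-1/2}$.

Let $O$ be an orthogonal map that fixes the initial bias and satisfies $Oe=\pm e$. The transformation

$$x_1(\xi)\mapsto Ox_1(\pm\xi),\qquad f_j\mapsto O\circ f_j\circ O^{-1}$$

is an isometry that preserves the loss and the initial point. By uniqueness, it fixes the whole trajectory.

It follows that all $x_j$ lie in the plane spanned by the initial bias and $e$. Use coordinates $(\rho,u)$ along these two directions. The first coordinate of $x_1$ is even in $\xi$, and so by (5) it is a constant $\rho_1$. The second is an odd function $g$. On the plane, $f_j=(p_j,h_j)$, with $p_j$ even and $h_j$ odd in $u$.

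Let $w=(\rho_1-\rho_0,\,p_1,\dots,p_{k-1},\,h_1,\dots,h_k)$, where the $p_j$ and $h_j$ range over the even and odd subspaces of the RKHS of $K$ on $\mathbb R^2$. Let $\Phi(x;w)$ be the second coordinate of the image of $(\rho_1,x)$ under the $k$ residual blocks. It is odd in $x$. Thus $J\chi$ is odd in $\xi$, and the odd encoder's integral operator acts on it as $T$ does. The restricted flow is exactly (2), with a head that does not depend on $d$.

For $\phi(x)=x$, each $h_j$ is a multiple of $u$, and Theorem 2 applies. It remains to show that the softplus head has order $\kappa=\sum_{j=1}^k(1+j/2)$. Theorem 1 then gives the result for $d\ge\max(2,\sigma_0^{-2})$.

At $x=0$, the $j$th bottleneck equals $(\rho_j,0)$. By parity, the Jacobians of the blocks are diagonal there. So

$$\rho_{j+1}=\rho_j+p_j(\rho_j,0),\qquad a_j=1+\partial_uh_j(\rho_j,0),\qquad A=\prod_ja_j .$$

### D.2 Estimates on the softplus kernel

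Write $K_{\rho,u}$ for the kernel section at $(\rho,u)$. For $|u|\le1$ and all $i\ge0$, its derivatives satisfy, in RKHS norm,

$$\langle\rho\rangle^i\|\partial_\rho^i\partial_u^lK_{\rho,u}\|\lesssim\begin{cases}\langle\rho\rangle,&l=0,\\ \langle\rho\rangle^{1/2},&l\ge1.\end{cases}\tag{17}$$

To see this, differentiate the feature map $z\mapsto(\phi(\omega\cdot z),\,z\phi'(\omega\cdot z))$ of (1). For $n\ge2$, the function $\phi^{(n)}$ decays exponentially. Substituting $x=\rho\omega_1$ when $|\rho|\ge1$ gives

$$\big\|(\langle\rho\rangle\omega_1)^i\,\omega_2^l\,\phi^{(n)}(\rho\omega_1+u\omega_2)\big\|_{L^2}\lesssim\langle\rho\rangle^{-1/2}.$$

In the Leibniz expansion, such terms carry a prefactor $O(\langle\rho\rangle)$. The remaining terms involve $\phi$ or $\phi'$ and occur only when $i+l\le1$. They are $O(\langle\rho\rangle)$ if $l=0$, and $O(1)$ if $l=1$. This proves (17).

Let $K_0(\rho,\tilde\rho)$ be the RKHS inner product of $K_{\rho,0}$ and $K_{\tilde\rho,0}$. Let $\Gamma(\rho,\tilde\rho)$ be that of $\partial_uK_{\rho,0}$ and $\partial_uK_{\tilde\rho,0}$. Write $\phi(x)=x/2+\phi_0(x)$, with $\phi_0(x)=\log(2\cosh(x/2))$, and let $\mathsf n$ be the standard normal density. Then

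$$K_0=\tfrac12\rho\tilde\rho+\mathbb E[\phi_0(\rho\omega_1)\phi_0(\tilde\rho\omega_1)]+\rho\tilde\rho\,\mathbb E[\phi_0'(\rho\omega_1)\phi_0'(\tilde\rho\omega_1)],$$

$$\Gamma=\tfrac12+2\,\mathbb E[\phi_0'(\rho\omega_1)\phi_0'(\tilde\rho\omega_1)]+\tilde\rho\int\phi''(x)\,\phi''(\tilde\rho x/\rho)\,\mathsf n(x/\rho)\,dx .$$

The function $\phi_0$ is even, positive and convex. The functions $\phi''$ and $\mathsf n$ are positive and decrease in $|x|$. So for $\rho,\tilde\rho>0$, every term above is nonnegative and nondecreasing in $\rho$. If $\rho,\tilde\rho\ge\rho_0/2$ and $\tilde\rho\le2\rho$, then

$$K_0\asymp\rho\,\partial_\rho K_0\asymp\rho\tilde\rho,\qquad\Gamma\asymp\tilde\rho,\qquad\tilde\rho^3/\rho^2\lesssim\rho\,\partial_\rho\Gamma\lesssim\tilde\rho .\tag{18}$$

The upper bounds use that $\phi_0'$, $x\phi''$, $x\phi'''$ and $x\mathsf n'$ are bounded. The lower bounds for $K_0$ come from its first term. Those for $\Gamma$ come from $|x|\le1$ in its last term, using $-x\phi'''(x)\gtrsim x^2$ on $[-2,2]$.

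### D.3 Condition (H1)

Let $w\in\mathcal R_M(R)$. In this subsection constants may depend on $M$. By (17), $\langle\rho_j\rangle\lesssim R^j$ and $|a_j|\lesssim R\langle\rho_j\rangle^{1/2}$. Since $A\gtrsim R^\kappa$, all these bounds are attained up to constants:

$$\langle\rho_j\rangle\asymp R^j,\qquad|a_j|\asymp R^{1+j/2}.\tag{19}$$

Define $\Lambda_k=1$ and $\Lambda_j=R^{1+j/2}\Lambda_{j+1}$ for $1\le j\le k$. At the $j$th bottleneck, use the coordinates $((\rho-\rho_j)/R^j,\ \Lambda_ju)$. Multiply the output by $\Lambda_{k+1}$, and measure parameter changes in units of $R$.

By (17) and $h_j(\rho,0)=0$, each residual block becomes a map that fixes the origin and has derivatives bounded uniformly in $R$ on a ball of fixed radius. The same then holds for their composition on a smaller ball. Undoing the scaling gives

$$\|\partial_x^l\nabla_w^i\Phi\|\lesssim R^{\kappa-i}\Lambda_1^{l-1}\qquad(|x|\le c_M/\Lambda_1).$$

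Since $\Lambda_1\le R^{\kappa-1}$, condition (H1) follows.

### D.4 Condition (H2)

Let $W$ be a curve as in (H2), and put $R=\sqrt{1+E}$. Work on an initial interval on which

$$W(E)\in\mathcal R_{2M}(R),\qquad\rho_j(s)\le2\rho_j(E)\quad\text{for all }s\le E\text{ and all }j.\tag{20}$$

Taking $s=0$ gives $\rho_j\ge\rho_0/2$, so (18) applies to the pair $\rho_j(E),\rho_j(s)$.

From now on, constants in $\lesssim$ and $\asymp$ are **independent of $M$**. We write $o(1)$ for a quantity bounded by $C_M\epsilon$, and choose $\epsilon$ after $M$. The estimates (19), whose constants depend on $M$, serve only to control error terms and the second condition in (20).

Define the logarithmic derivatives

$$\nu_j=\frac{\rho_j\,\partial_\rho\partial_uh_j(\rho_j,0)}{a_j},\qquad\eta_j=\frac{\rho_j\,(1+\partial_\rho p_j(\rho_j,0))}{\rho_{j+1}},$$

and put $\pi_k=\nu_k$ and $\pi_j=\nu_j+\eta_j\pi_{j+1}$. By the chain rule, the components of $V$ along $\rho_1$, $p_j$ and $h_j$ are

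$$\frac{\pi_1}{\rho_1},\qquad\frac{\pi_{j+1}}{\rho_{j+1}}K_{\rho_j,0},\qquad\frac1{a_j}\partial_uK_{\rho_j,0}.\tag{21}$$

Moreover, $W(E)=\int_0^EV(W)+O(\epsilon R)$.

We use one elementary fact twice. If $x>0$, $f\ge0$ and $x\asymp1+\int_0^Ef/x$, then $x^2\asymp1+\int_0^Ef$. This follows by differentiating the square of $1+\int_0^Ef/x$.

**The slopes.** Pair the integrated equation for $h_j$ with $\partial_uK_{\rho,0}$ and with $\rho\,\partial_\rho\partial_uK_{\rho,0}$, at $\rho=\rho_j(E)$. By (17) and (19),

$$(1+o(1))\,a_j=1+\int_0^E\frac{\Gamma(\rho,\rho_j(s))}{a_j(s)}\,ds,\qquad(\nu_j+o(1))\,a_j=\int_0^E\frac{\rho\,\partial_\rho\Gamma(\rho,\rho_j(s))}{a_j(s)}\,ds.\tag{22}$$

With (18), this yields

$$a_j^2\asymp1+\int_0^E\rho_j,\qquad-o(1)\le\nu_j\lesssim1.\tag{23}$$

**The offsets.** Put $\lambda_0=\rho_1$ and $\lambda_j=\rho_{j+1}/\rho_j$ for $1\le j<k$. The integrated equation for $p_j$ gives, again at $\rho=\rho_j(E)$,

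$$(1+o(1))\,\rho_{j+1}=\rho+\int_0^EK_0(\rho,\rho_j(s))\,\frac{\pi_{j+1}(s)}{\rho_{j+1}(s)}\,ds .$$

The same identity holds for $(\eta_j+o(1))\rho_{j+1}$, with $\rho\,\partial_\rho K_0$ in place of $K_0$.

We argue by downward induction. Suppose that $-o(1)\le\pi_{j+1}\lesssim1$, which holds for $\pi_k$ by (23). By (19), replacing $\pi_{j+1}$ by its positive part changes either integral by $o(1)\rho_{j+1}$. Then (18) gives $\eta_j\asymp1$ and $\lambda_j\asymp1+\int_0^E\pi_{j+1}^+/\lambda_j$. Hence $-o(1)\le\pi_j\lesssim1$, and the induction continues. The equation for $\rho_1$ gives the same relation for $\lambda_0$. Therefore

$$\lambda_j^2\asymp1+\int_0^E\pi_{j+1}^+\lesssim R^2\qquad(0\le j<k).\tag{24}$$

**Growth of the offsets.** Let $E\ge1$. By (20) and (23), we have $a_k(s)^2\lesssim E\rho_k(E)$ for all $s\le E$. Restrict the second integral in (22) to $[E/2,E]$ and use (18):

$$\nu_k(E)+o(1)\gtrsim\big(\rho_k(E/2)/\rho_k(E)\big)^3 .$$

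By (19), the right side is bounded below by a positive constant depending on $M$, so it absorbs the error. Since $\eta_j\asymp1$ and $\nu_j\ge-o(1)$, every $\pi_j$ obeys the same lower bound.

Put $Z=\rho_k/R^k=\prod_{j=0}^{k-1}(\lambda_j/R)$. For $E\ge2$, integrate this lower bound over $[E/2,E]$ in (24), using (20). Multiplying over $j$ gives

$$Z(E)\gtrsim\big(Z(E/4)/Z(E)\big)^{3k/2},\qquad\text{that is,}\qquad Z(E)\gtrsim Z(E/4)^{\frac{3k}{3k+2}} .$$

The last exponent is less than one, and $Z\gtrsim1$ on $[0,2]$. Iterating gives $Z\gtrsim1$ throughout. Together with (24) and (23),

$$\lambda_j\asymp R,\qquad\rho_j\asymp R^j,\qquad a_j\asymp R^{1+j/2},\qquad A\asymp R^\kappa .$$

By (17), each component in (21) now has norm $O(1/R)$, so $\|W\|\lesssim R$. None of these constants depends on $M$. We may therefore fix $M$ so large that $W(E)\in\mathcal R_M(R)$.

**Closing the argument.** The chain rule and (21) give

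$$\frac{d\log\rho_1}{dE}=\frac{\pi_1}{\rho_1^2}+\frac{o(1)}{R^2},\qquad\frac{d\log\rho_{j+1}}{dE}=\eta_j\frac{d\log\rho_j}{dE}+\pi_{j+1}\frac{K_0(\rho_j,\rho_j)}{\rho_{j+1}^2}+\frac{o(1)}{R^2}.$$

So $d\log\rho_j/dE\ge-o(1)/R^2$ for every $j$. For $s\le E$, put $N=R(E)/R(s)$. Integrating, and also using (19),

$$\rho_j(s)/\rho_j(E)\le\min\big(N^{C_M\epsilon},\ C_MN^{-j}\big).$$

For small $\epsilon$, the right side is at most $3/2$ for all $N\ge1$.

Both conditions in (20) thus hold strictly. By continuity they hold along the whole curve, which proves (H2) and the theorem. ∎
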